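\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\un}{\mathbf u}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Mesh independent convexity and positivity]{Mesh independent convexity and positivity for optimal transport with Fisher information regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Yin and Osher proved that the discretized Benamou--Brenier problem with Fisher information regularization is strictly convex and has a positive minimizer. We replace both statements by estimates that survive mesh refinement. On every graph and for every time step, the objective is strongly convex in total variation with modulus $\beta^2/(\beta+4K)$, where $\beta^2$ is the regularization weight and $K$ the kinetic action. This is optimal up to an absolute factor. The minimizer obeys an explicit Harnack inequality. On lattices of any dimension, a negative moment of its density at intermediate times is bounded by $e^{C/\beta}$, uniformly in the mesh. Examples concerning sharpness are given.
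\end{abstract}
\maketitle

\section{Introduction}
The Benamou--Brenier formula \cite{BB} expresses the $L^2$-Wasserstein distance as a convex problem for a density and a flux. Second order methods are hard to apply to it, because the density may vanish and the Hessian may degenerate. Li, Yin and Osher \cite{LYO} proposed to add $\beta^2$ times a discrete Fisher information. Their Theorem 1 says that the resulting objective is strictly convex where the density is positive, and that its unique minimizer lies in this region.

That theorem is qualitative, and its proof deteriorates quickly as the mesh size $h$ decreases. Convexity is drawn from the Hessian of the Fisher information alone, whose smallest eigenvalue on the simplex can be exponentially small in $1/h$ (Remark \ref{rem:gap}). Positivity is drawn from a bound $M$ on the Fisher information. Along an edge this gives $p_i\ge p_j\exp(-h\sqrt{2M/p_j})$, and iteration across the grid produces a tower of exponentials.

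In this paper we prove quantitative versions of both assertions for the same scheme. There are two main points.
(1) The Hessian of the full objective dominates the squared total variation norm at every time level. The modulus does not depend on the graph, the mesh size, the time step or the size of the density, and it is optimal up to an absolute factor.
(2) On a lattice with $N$ nodes, the minimizer at intermediate times is at least $N^{-C}e^{-C\Lambda}$, where
\begin{equation}\label{Lambda}
\Lambda=\frac1h\log\Big(1+\frac h\beta\Big)\le\frac1\beta\ .
\end{equation}
This follows from a mesh independent bound on a negative moment of the density. At fixed $\beta$, the tower is thus replaced by a power of $h$. The order of $\Lambda$ is that of the continuous problem when $h\le\beta$, and we show that it is attained when $\beta\le h^3$.

The closest later result that we know is due to Li, Lu and Wang \cite[Theorem 5]{LLW}. It carries the argument of \cite{LYO} over to a one-step scheme for gradient flows, without constants. The problem on a fixed graph in continuous time is studied in \cite{CLMZ}. Chen, Cui, Dieci and Zhou \cite[Theorem 3.1]{CCDZ} prove local convergence of Newton's method for unregularized transport on graphs, assuming a positive lower bound on the density and a nondegeneracy condition. Logarithmic barriers are used in \cite{FTNB,NT}, and convergence rates for the value of another discretization are obtained in \cite{IL}. We are not aware of earlier mesh independent convexity or positivity estimates for the scheme of \cite{LYO}.

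Section 2 recalls the continuous picture and the classical ideas that we borrow. Section 3 contains the theorems and their proofs. Section 4 gives the examples, and section 5 lists what remains open.

\section{Review}
This section is motivation only, and nothing in it is used in the proofs. The continuous problem is
\[
\inf\Big\{\int_0^1\!\!\int\rho\,(|v|^2+\beta^2|\nabla\log\rho|^2)\,dxdt~:~\partial_t\rho+\nabla\cdot(\rho v)=0\Big\}\ ,
\]
with both endpoints prescribed. It is equivalent to the Schr\"odinger bridge problem, which minimizes a relative entropy on path space \cite{CGP,Leonard}. Quadratic growth in total variation around the minimizer then comes from the inequalities of Csisz\'ar \cite{Csiszar} and Pinsker. Positivity comes from the heat kernel. Between two Dirac masses at the origin of $\mathbb R^d$, for example, the bridge has density proportional to $\exp(-|x|^2/(4\beta t(1-t)))$.

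No such path space representation is known to us for the scheme of \cite{LYO}, so we start from an Eulerian computation. If $(\rho,v)$ and $(\tilde\rho,\tilde v)$ solve the continuity equation and $r=\tilde\rho/\rho$, then formally
\begin{equation}\label{cont}
\frac d{dt}\int\rho\,\Phi(r)\,dx=\int\tilde\rho\,(\tilde v-v)\cdot\nabla\Phi'(r)\,dx\ .
\end{equation}
This is the standard relative entropy identity, and it rests on the chain rule. On a graph it acquires an error proportional to the velocity, for which no uniform bound is available. Most of our work consists in controlling this error.

Three further ideas are classical. We truncate the square as Huber did \cite{Huber}. We estimate the logarithm of a positive solution in order to reach a small negative moment, as in Moser's proof of the Harnack inequality \cite{Moser}. We build competitors from the heat flow, as in \cite{BM,GM}.

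\section{The discretized problem}
\subsection{Problem formulation}
Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes. Fix $h>0$, $\beta>0$, $L\ge1$, and let $\tau=1/(L+1)$. By \emph{the lattice} we mean $V=\{0,\dots,n\}^d$ with nearest neighbor edges and $h=1/n$. A flux is a function $m_{ij}=-m_{ji}$ on pairs of neighbors $i\sim j$. Set
\[
\nabla f_{ij}=\frac{f_j-f_i}h\ ,\qquad \bar f_{ij}=\frac{f_i+f_j}2\ ,\qquad (\dv m)_i=\frac1h\sum_{j\sim i}m_{ij}\ .
\]
Sums over $E$ count each edge once, so $\sum_Vf\dv m=-\sum_Em\nabla f$. Let $\PP(G)$ be the probability simplex and $\un$ the uniform measure. Define
\[
\K(m,p)=\sum_E\frac{m^2}{\bar p}\ ,\qquad \I(p)=\sum_E\bar p\,(\nabla\log p)^2\ ,\qquad H(q|p)=\sum_Vq\log\frac qp\ ,
\]
with $\I=+\infty$ on the boundary of $\PP(G)$. We write $H(q)=H(q|\un)\in[0,\log N]$.

Given $p^0,p^1\in\PP(G)$, the problem is
\begin{equation}\label{P}
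\begin{aligned}
&\min_{m,p}\quad F(m,p)=\tau\sum_{l=0}^L\sum_E\frac{m_l^2}{g_l(p)}+\beta^2\tau\sum_{l=1}^L\I(p_l)\\
&\text{subject to}\quad p_{l+1}-p_l+\tau\dv m_l=0\quad(0\le l\le L)\ ,\\
&\phantom{\text{subject to}}\quad p_l\in\PP(G)\ ,\quad p_0=p^0\ ,\quad p_{L+1}=p^1\ .
\end{aligned}
\end{equation}
Here $g_l(p)=\bar p_l$ for $l\ge1$, and $g_0(p)=(1-\vartheta)\bar p_0+\vartheta\bar p_1$ for a fixed $\vartheta\in[0,1]$. Throughout, $A\ge1$ is a number such that
\begin{equation}\label{A}
\max p^0\le A\min p^0\qquad\text{or}\qquad\vartheta\ge1/A\ .
\end{equation}
For $\vartheta=0$ this is the forward scheme of \cite{LYO}, with the objective multiplied by $\tau$, and every positive $p^0$ is covered. For $\vartheta>0$ both data are arbitrary.

\begin{remark}
The display in \cite{LYO} omits the step $l=0$, which is needed to tie the path to $p^0$. We have restored it. Theorems \ref{T1} and \ref{T2} also hold with this step deleted, by the same proofs.
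\end{remark}

Let $\Theta_o$ be the set of feasible pairs with $p_l>0$ for $1\le l\le L$. It contains a pair with $p_1=\dots=p_L=\un$. The function $\I$ tends to $+\infty$ at the boundary of $\PP(G)$, because $G$ is connected \cite[Lemma 2]{LYO}, and $g_l\le1$. Hence the sublevel sets of $F$ are compact subsets of $\Theta_o$, and a minimizer $(m^*,p^*)\in\Theta_o$ exists.

\subsection{Strong convexity}
A tangent vector is a pair $(\mu,\sigma)$ with $\sigma_{l+1}-\sigma_l+\tau\dv\mu_l=0$ and $\sigma_0=\sigma_{L+1}=0$. At $(m,p)\in\Theta_o$, let $Q(\mu,\sigma)$ be the second derivative of $F$ in this direction. For $W\ge0$ put
\[
v_l=\frac{m_l}{g_l(p)}\ ,\qquad K_W=\tau\sum_{l=0}^L\sum_Eg_l(p)\,(|v_l|-W)_+^2\ .
\]
Thus $K_0\le F(m,p)$ is the kinetic action.

\begin{theorem}\label{T1}
For all $(m,p)\in\Theta_o$, all tangent vectors and all $W\ge0$,
\begin{equation}\label{sc}
Q(\mu,\sigma)\ge\frac{\beta^2}{\beta+hW+4K_W}\ \max_l\|\sigma_l\|_1^2\ .
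\end{equation}
The minimizer is unique, and every $(m,p)\in\Theta_o$ satisfies
\begin{equation}\label{growth}
\max_l\|p_l-p_l^*\|_1^2\le\frac{2\beta+8F(m,p)}{\beta^2}\,\big(F(m,p)-F(m^*,p^*)\big)\ .
\end{equation}
\end{theorem}

The choice $W=0$ gives the modulus $\beta^2/(\beta+4K_0)$, whose optimality is shown in Example 1. If $h\|v\|_\infty\le\beta$, the choice $W=\|v\|_\infty$ gives the modulus $\beta/2$.

The proof couples the two parts of the Hessian through the constraint. Put $r_l=\sigma_l/p_l$ and $z_l=\mu_l-v_lg_l(\sigma)$. Differentiating twice,
\begin{equation}\label{Hess}
Q=2\tau\sum_{l=0}^L\sum_E\frac{z_l^2}{g_l(p)}+\beta^2\tau\sum_{l=1}^L\sum_E\alpha_l\,(\nabla r_l)^2\ ,
\end{equation}
where, at each level, $\alpha_{ij}=(p_i-p_j)\log(p_i/p_j)+p_i+p_j\ge2\bar p_{ij}$ as in \cite{LYO}. Therefore
\begin{equation}\label{XY}
Q\ge2X+2\beta^2Y\ ,\qquad X=\tau\sum_{l=1}^L\sum_E\frac{z_l^2}{\bar p_l}\ ,\qquad Y=\tau\sum_{l=1}^L\sum_E\bar p_l(\nabla r_l)^2\ .
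\end{equation}
The next lemma takes the place of \eqref{cont}.

\begin{lemma}\label{L:Phi}
Let $\Phi$ be convex with $\Phi(0)=0$, and let $\Phi'$ be $a$-Lipschitz. Assume that $|\Phi'|\le1$ or that $K_W=0$. Then for $1\le l\le L$,
\[
\sum_Vp_l\Phi(r_l)\le a\Big(\sqrt{XY}+\frac{hW}2Y\Big)+2\sqrt{K_WY}\ .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{L:Phi}]
Let $D_l=\sum_Vp_l\Phi(r_l)$, $D_{L+1}=0$, and $\Psi(x)=\Phi(x)-x\Phi'(x)$. Convexity gives $\Phi'(x)y+\Psi(x)\le\Phi(y)$, with equality at $y=x$. Take $x=r_l$ and $y=r_{l+1}$, where $r_{L+1}:=0$. Multiplying by $p_{l+1}$ and summing,
\begin{align*}
D_{l+1}-D_l&\ge\sum_V\big[\Phi'(r_l)(\sigma_{l+1}-\sigma_l)+\Psi(r_l)(p_{l+1}-p_l)\big]\\
&=\tau\sum_E\big[\mu_l\nabla\Phi'(r_l)+m_l\nabla\Psi(r_l)\big]\ .
\end{align*}
Only level $l$ appears on the right, so the time discretization causes no error.

Fix an edge $ij$ and drop the index $l$. We have $\mu=z+m\tilde r$, where $\tilde r=\bar\sigma/\bar p$ lies between $r_i$ and $r_j$. Since $\Psi'(x)=-x\Phi''(x)$ almost everywhere, the last bracket equals
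\[
z\nabla\Phi'(r)+\frac mh\int_{r_i}^{r_j}(\tilde r-x)\Phi''(x)\,dx\ .
\]
The integral is at most $\frac a2(r_j-r_i)^2$ in absolute value. If $|\Phi'|\le1$, it is also at most $2|r_j-r_i|$. Write $|m|\le\bar pW+\bar p(|v|-W)_+$, and use the first bound on the first part and the second bound on the second part. The second part vanishes if $K_W=0$. So the bracket is bounded in absolute value by
\[
a|z||\nabla r|+\frac{ahW}2\,\bar p\,(\nabla r)^2+2\bar p\,(|v|-W)_+|\nabla r|\ .
\]
Sum over the edges and the levels $l,\dots,L$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\Phi'(x)=\max\{-1,\min\{ax,1\}\}$, so that $\Phi(x)\ge|x|-\frac1{2a}$. Lemma \ref{L:Phi} and optimization over $a>0$ give
\[
\|\sigma_l\|_1\le\big(2\sqrt{XY}+hWY\big)^{1/2}+2\sqrt{K_WY}\ .
\]
Hence $\|\sigma_l\|_1^2\le4\sqrt{XY}+2Y(hW+4K_W)$. By \eqref{XY}, $4\sqrt{XY}\le Q/\beta$ and $2Y\le Q/\beta^2$. This proves \eqref{sc}.

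If $Q=0$, then $\sigma=0$, and \eqref{Hess} forces $\mu=0$. Thus the minimizer is unique. On the segment from $(m^*,p^*)$ to $(m,p)$, convexity gives $K_0\le F(m,p)$. Taylor's formula and \eqref{sc} with $W=0$ now yield \eqref{growth}.
\end{proof}

\subsection{Positivity of the minimizer}
\begin{theorem}\label{T2}
\textup{(i)} On every graph, for $1\le l\le L$ and $i\sim j$,
\[
p^*_{j,l}\le R\,p^*_{i,l}\ ,\qquad R=2+\frac{2AN^3h^4}{\beta^2\tau^2}\ .
\]
In particular $p^*_{i,l}\ge N^{-1}R^{-\operatorname{diam}G}$.

\textup{(ii)} Let $G$ be the lattice, $\beta\le1$ and $h^2\le A\tau(\beta+h)$. Let $l$ be a level with $\ell:=\min\{l,L+1-l\}\ge8d$. With $\Lambda$ as in \eqref{Lambda}, put
\[
t=\ell\tau\ ,\qquad\Gamma=\frac\Lambda t\Big(1+\frac{\log N}\ell\Big)\ .
\]
There are $c,C>0$, depending only on $d$ and $A$, such that
\begin{equation}\label{moment}
\frac1N\sum_{i\in V}(Np^*_{i,l})^{-c}\le\exp\big(H(p^0)+H(p^1)+\Gamma\big)\ ,
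\end{equation}
and $p^*_{i,l}\ge N^{-C}e^{-C\Gamma}$ for all $i\in V$.
\end{theorem}

The condition on the time step holds for every $\beta$ if $\tau\ge h/A$. At fixed $\beta$ it allows $\tau$ of order $h^2$. Once $\ell\ge\log N$ we have $\Gamma\le2/(\beta t)$. For data of bounded entropy, \eqref{moment} is then a mesh independent bound on the density $Np^*_l$.

In this subsection $(m,p)$ denotes the minimizer and $v$ its velocity. Constants $c,C$ depend only on $d$ and $A$. For a competitor $(b,q)\in\Theta_o$ we write $w_l=b_l/g_l(q)$ and, at each level,
\[
s_{ij}=\log(p_j/p_i)\ ,\qquad\tilde s_{ij}=\log(q_j/q_i)\ .
\]
We also use the norm $\|f\|_q^2=\tau\sum_{l=1}^L\sum_E\bar q_lf_l^2$. A probability $\rho$ on the lattice is called \emph{regular} if $\rho_j\le(2d+1)\rho_i$ whenever $i\sim j$. Regular probabilities are positive and form a convex set.

The proof has three steps.
\begin{itemize}
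\item[(1)] Optimality controls $v$ and $s$ with the weights of any competitor. These weights need not be small where $p$ is small.
\begin{lemma}\label{L:Breg}
For every $(b,q)\in\Theta_o$,
\[
F(b,q)-F(m,p)=\tau\sum_{l=0}^L\sum_Eg_l(q)(w_l-v_l)^2+\frac{\beta^2\tau}{h^2}\sum_{l=1}^L\sum_E\bar q_lB(s_l,\tilde s_l)\ ,
\]
where $B(s,\tilde s)=\tilde s^2-s^2+2s\sinh s-2s(1+\cosh s)\tanh(\tilde s/2)\ge0$. Moreover $B(s,0)\ge e^{|s|}-2$, and $\cosh s-1\le C(B(s,\tilde s)+\tilde s^2)$ if $|\tilde s|\le\log(2d+1)$.
\end{lemma}

\item[(2)] A cheap competitor cannot put much mass where $p$ is very small.
\begin{lemma}\label{L:ent}
On the lattice, let $h^2\le A\tau(\beta+h)$. Let $(b,q)\in\Theta_o$ with $q_1,\dots,q_L$ regular, and let $M\ge1+F(b,q)$. Then
\[
\|s\|_q\le Ch\Lambda\sqrt M\ ,\qquad\max_{1\le l\le L}H(q_l|p_l)\le C\Lambda M\ .
\]
\end{lemma}

\item[(3)] Every measure can be joined to $\un$ cheaply.
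\begin{lemma}\label{L:path}
On the lattice, let $\beta\le1$ and $\nu\in\PP(G)$, and let $J$ be an integer with $2d\le J\le1/\tau$. Put $\rho_0=\nu$. There are regular $\rho_1,\dots,\rho_{2J}$ and fluxes $f_1,\dots,f_{2J}$ such that $\rho_{2J}=\un$,
\[
\rho_k-\rho_{k-1}+\tau\dv f_k=0\ ,\qquad\rho_1\le\max\nu\ ,\qquad\rho_k\le2\rho_{k-1}\ \ (k\ge2)\ ,
\]
and
\begin{equation}\label{cost}
\tau\sum_{k=1}^{2J}\big[\K(f_k,\rho_k)+\beta^2\I(\rho_k)\big]\le\frac C{J\tau}+C\Big(\beta+\frac{h^2}\tau+\frac1{J^2\tau}\Big)H(\nu)\ .
\end{equation}
\end{lemma}
\end{itemize}

\begin{proof}[Proof of Lemma \ref{L:Breg}]
The derivative of $F$ at $(m,p)$ vanishes on tangent vectors. Hence $F(b,q)-F(m,p)$ is the sum of the first order Taylor remainders of the individual terms. For the function $x^2/y$, the remainder at $(x',y')$ is $y'(x'/y'-x/y)^2$. The function $\iota(x,y)=\frac{x+y}2\log^2\frac yx$ is symmetric and homogeneous of degree one, with
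\begin{equation}\label{iota}
\partial_y\iota=\frac{s^2}2+(1+e^{-s})s\ ,\qquad s=\log\frac yx\ .
\end{equation}
Its remainder is therefore
\[
\bar q\,(\tilde s^2-s^2)+s\big[q_i(1+e^s)-q_j(1+e^{-s})\big]\ .
\]
Substituting $q_i=\bar q(1-\tanh\frac{\tilde s}2)$ and $q_j=\bar q(1+\tanh\frac{\tilde s}2)$ gives $\bar qB(s,\tilde s)$.

Taking $p_i+p_j=q_i+q_j=1$, we see that $B$ is the Taylor remainder of $\lambda\mapsto\log^2\frac\lambda{1-\lambda}$. This function has second derivative
\[
\frac{2+2(2\lambda-1)\log\frac\lambda{1-\lambda}}{\lambda^2(1-\lambda)^2}\ge32\ ,
\]
so $B\ge4(\tanh\frac s2-\tanh\frac{\tilde s}2)^2\ge0$. This proves the last assertion for $s$ in any bounded interval. For large $|s|$ it follows from $B\ge\frac2{d+1}s\sinh s-s^2-4|s|$, which holds because $|\tanh\frac{\tilde s}2|\le\frac d{d+1}$. Finally, $B(s,0)\ge s\sinh s\ge2(\cosh s-1)\ge e^{|s|}-2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:ent}]
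We first collect the consequences of Lemma \ref{L:Breg}. Since $F(m,p)\ge0$,
\[
\|v\|_q+\|w\|_q\le C\sqrt M\ ,\qquad\tau\sum_{l=1}^L\sum_E\bar q_l(\cosh s_l-1)\le CMh^2/\beta^2\ .
\]
The weights $\tau\bar q_l/d$ have total mass at most one. The function $x\mapsto\cosh\sqrt x-1$ is convex and vanishes at zero. By Jensen's inequality, $\cosh(\|s\|_q/\sqrt d)-1\le CMh^2/\beta^2$. Since $M\ge1$, it follows that
\[
\|s\|_q\le C\log\big(1+C\sqrt M\,h/\beta\big)\le C\sqrt M\log(1+h/\beta)=Ch\Lambda\sqrt M\ .
\]
By regularity and the definition of $F$, we also have
\[
\|\tilde s\|_q\le C\sqrt M\min\{1,h/\beta\}\le Ch\Lambda\sqrt M\ .
\]

Next we estimate one time step. Fix a level in $\{1,\dots,L\}$, drop its index, and mark the following level by $+$. Then
\begin{equation}\label{split}
H(q|p)-H(q^+|p^+)=\sum_V(q-q^+)\log\frac qp+\sum_Vq^+\log\frac{q\,p^+}{q^+p}\ ,
\end{equation}
where nodes with $q^+=0$ contribute zero to the last sum. The continuity equation reads
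\[
\frac{p_i^+}{p_i}=1-\frac\tau h\sum_{j\sim i}v_{ij}\frac{1+e^{s_{ij}}}2\ .
\]
We do not control the product $ve^s$, so we take the large factor out of the logarithm. Let $S_i=\max_{j\sim i}|s_{ij}|$. Let $T_i=S_i$ if $S_i>1$, and $T_i=0$ otherwise. In both cases $|1-e^{-T_i}(1+e^{s_{ij}})/2|\le S_i$. Thus
\[
e^{-T_i}\frac{p_i^+}{p_i}\le1-\tau(\dv v)_i+\frac\tau hS_i\sum_{j\sim i}|v_{ij}|\ .
\]
The inequality $\log x\le x-1$ and the continuity equation for $q$ give
\[
q^+\log\frac{q\,p^+}{q^+p}\le q^+T+q\,e^{-T}\frac{p^+}p-q^+\ ,\qquad q_i^+\le q_i+\frac\tau h\sum_{j\sim i}|b_{ij}|\ .
\]
Inserting these three bounds in \eqref{split} and summing by parts,
\begin{align*}
H(q|p)-H(q^+|p^+)\le{}&\tau\sum_E\Big(v\nabla q-b\nabla\log\frac qp\Big)\\
&+\frac\tau h\sum_{i\in V}S_i\sum_{j\sim i}\big(q_i|v_{ij}|+|b_{ij}|\big)+\sum_VqT\ .
\end{align*}

Now sum from level $l$ to level $L$, and note that $H(q_{L+1}|p_{L+1})=0$. We have $|\nabla q|\le\bar q|\tilde s|/h$ and $T\le\min\{S,S^2\}$. Degrees are at most $2d$, and $q_i$ is comparable to $\bar q_{ij}$ for every $j\sim i$. The Cauchy--Schwarz inequality therefore gives
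\[
H(q_l|p_l)\le\frac Ch\big(\|v\|_q+\|w\|_q\big)\big(\|s\|_q+\|\tilde s\|_q\big)+\frac C\tau\min\{\|s\|_q,\|s\|_q^2\}\ .
\]
The first term is at most $C\Lambda M$. The second is at most
\[
C\Lambda M\,\frac h\tau\min\{1,h\Lambda\}\le C\Lambda M\,\frac{2h^2}{\tau(\beta+h)}\le2AC\Lambda M\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:path}]
First, we run an implicit heat flow with increasing steps. Let $\Delta=\dv\nabla$ and $\omega_0=\nu$. For $1\le k\le J$ define
\[
\omega_k-a_k\Delta\omega_k=\omega_{k-1}\ ,\qquad\gamma_k=-\frac{a_k}\tau\nabla\omega_k\ ,\qquad a_k=h^2+\beta\tau+\frac{\kappa k}{J^2}\ ,
\]
where $\kappa=\kappa(d)$ is chosen below. Then $\omega_k-\omega_{k-1}+\tau\dv\gamma_k=0$. The matrix $(1-a_k\Delta)^{-1}$ is doubly stochastic, so $\omega_k\in\PP(G)$ and $\omega_k\le\max\nu$. From $a_k\Delta\omega_k\le\omega_k$ and $a_k\ge h^2$ we see that $\omega_k$ is regular.

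Put $H_k=H(\omega_k)$. By convexity of $H$ and regularity of $\omega_k$,
\[
H_{k-1}-H_k\ge a_k\sum_E\nabla\omega_k\nabla\log\omega_k\ge c\,a_k\I(\omega_k)\ .
\]
Also $\K(\gamma_k,\omega_k)\le(a_k/\tau)^2\I(\omega_k)$ and $\beta\le a_k/\tau$. Summation by parts gives
\begin{equation}\label{abel}
\begin{split}
\tau\sum_{k=1}^J\big[\K(\gamma_k,\omega_k)+\beta^2\I(\omega_k)\big]&\le\frac C\tau\sum_{k=1}^Ja_k(H_{k-1}-H_k)\\
&\le\frac C\tau\Big(a_1H_0+\frac\kappa{J^2}\sum_{k=1}^{J-1}H_k\Big)\ .
\end{split}
\end{equation}

The operator $-\Delta$ has an orthonormal basis of products of cosines, indexed by $\xi\in\{0,\dots,n\}^d$ and bounded by $(2^d/N)^{1/2}$. Its eigenvalues are
\[
\lambda_\xi=4n^2\sum_{j=1}^d\sin^2\frac{\pi\xi_j}{2n+2}\ge|\xi|^2\ .
\]
Let $2d\le k\le J$ and $\xi\ne0$. Keeping the factors with $j\ge k/2$ and using Bernoulli's inequality,
\begin{equation}\label{mult}
\prod_{j=1}^k(1+a_j\lambda_\xi)\ge\Big(1+\frac{\kappa k\lambda_\xi}{2J^2}\Big)^{k/2}\ge\Big(\frac{\kappa k^2\lambda_\xi}{4dJ^2}\Big)^d\ .
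\end{equation}
Since $\sum_{\xi\ne0}|\xi|^{-2d}$ is bounded independently of $n$, we can fix $\kappa$ so that
\[
\|N\omega_k-1\|_\infty\le\tfrac12(J/k)^{2d}\qquad(2d\le k\le J)\ .
\]
For these $k$ we get $H_k\le1+2d\log(J/k)$, and for the others $H_k\le H_0$. Hence $\sum_{k<J}H_k\le C(H_0+J)$, and \eqref{abel} is bounded by the right side of \eqref{cost}.

Second, we interpolate linearly. For $1\le k\le J$ let
\[
\omega_{J+k}=\omega_J+\frac kJ(\un-\omega_J)\ ,\qquad\gamma_{J+k}=\frac{\nabla\psi}{J\tau}\ ,\qquad\text{where }\Delta\psi=\omega_J-\un\ .
\]
The continuity equation holds, and $\omega_{J+k}\ge\frac1{2N}$. As $\lambda_\xi\ge1$ for $\xi\ne0$, we have $\sum_E(\nabla\psi)^2\le\sum_V(\omega_J-\un)^2\le\frac1{4N}$. So the kinetic cost of these $J$ steps is at most $1/(2J\tau)$. By convexity of $\I$ and \eqref{mult},
\[
\I(\omega_{J+k})\le\I(\omega_J)\le CN\sum_E(\nabla\omega_J)^2\le C\sum_{\xi\ne0}\lambda_\xi^{1-2d}\le C\ .
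\]
Their Fisher cost is thus at most $C\beta^2J\tau\le C/(J\tau)$. Put $\omega_k=\un$ and $\gamma_k=0$ for $k>2J$. We have shown that $(\gamma_k,\omega_k)$ satisfies \eqref{cost}.

Last, we average in time. For $k\ge1$ define
\[
\rho_k=\sum_{j\ge0}2^{-j-1}\omega_{k+j}\ ,\qquad\tilde f_k=\sum_{j\ge0}2^{-j-1}\gamma_{k+j}\ .
\]
Each $\rho_k$ is regular and at most $\max\nu$, and $\rho_{2J}=\un$. From $\rho_k=\frac12(\omega_k+\rho_{k+1})$ we get $\rho_{k+1}\le2\rho_k$. The continuity equation holds with $f_k=\tilde f_k$ for $k\ge2$. It holds with $f_1=2\tilde f_1$ for $k=1$, because $\sum_{j\ge0}2^{-j-1}(\omega_{j+1}-\omega_j)=\frac12(\rho_1-\nu)$. By convexity of $\K$ and $\I$, the cost of $(f_k,\rho_k)$ is at most four times that of $(\gamma_k,\omega_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Take $q_1=\dots=q_L=\un$, and $b_l=0$ for $0<l<L$. Route the first and last steps along a spanning tree, so that $|b_0|,|b_L|\le h/\tau$. By \eqref{A}, $g_0(q)\ge1/(AN)$. Hence
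\begin{equation}\label{unif}
F(b,q)\le2AN^2h^2/\tau\ .
\end{equation}
Keeping a single term in Lemma \ref{L:Breg} gives $\beta^2\tau(e^{|s|}-2)/(Nh^2)\le F(b,q)$ at every edge and level. Thus $e^{|s|}\le R$. The lower bound follows along a shortest path to a node of mass at least $1/N$.

(ii) Fix $\nu\in\PP(G)$. Let $J=\lfloor\ell/4\rfloor$, so that $J\ge\max\{2d,\ell/8\}$. Write $\rho_k[\,\cdot\,]$ for the paths of Lemma \ref{L:path}, and set
\begin{gather*}
q_k=\rho_k[p^0]\ ,\qquad q_{L+1-k}=\rho_k[p^1]\qquad(0\le k\le2J)\ ,\\
q_{l\pm k}=\rho_{k+1}[\nu]\qquad(0\le k<2J)\ .
\end{gather*}
The three ranges of levels are disjoint. At the remaining levels put $q=\un$. As fluxes use $f_k$ on a forward step, $-f_k$ on a reversed step, and zero elsewhere.

A reversed step, from $\rho_k$ to $\rho_{k-1}$, has weight $\bar\rho_k$. A forward step with $k\ge2$ has weight $\bar\rho_{k-1}\ge\bar\rho_k/2$. The only forward step with $k=1$ leaves $p^0$. Its weight is at least $\bar\rho_1/A$, by \eqref{A} and $\rho_1\le\max p^0$. Let $\mathsf H=H(p^0)+H(p^1)+H(\nu)$. By \eqref{cost}, both $1+F(b,q)$ and $\tau\K(f_1[\nu],q_l)$ are at most
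\[
M:=\frac Ct+C\Big(\beta+\frac{h^2}\tau+\frac1{t\ell}\Big)\mathsf H\ .
\]
We have $h^2/\tau\le A(\beta+h)$, $\beta\Lambda\le1$, $\mathsf H\le3\log N$ and $h\log N\le d$. Therefore $\Lambda M\le C(\mathsf H+\Gamma)$.

Since $\nu=q_l+\tau\dv f_1[\nu]$, Lemma \ref{L:ent} gives
\begin{align*}
-\sum_V\nu\log(Np_l)&=H(q_l|p_l)-H(q_l)+\tau\sum_Ef_1[\nu]\,\nabla\log p_l\\
&\le H(q_l|p_l)+\sqrt M\,\|s\|_q/h\le C_0(\mathsf H+\Gamma)\ ,
\end{align*}
with $C_0=C_0(d,A)$ independent of $\nu$. Let $c=1/C_0$, and choose $\nu$ proportional to $p_l^{-c}$. Then
\[
\log\Big(\frac1N\sum_V(Np_l)^{-c}\Big)=-c\sum_V\nu\log(Np_l)-H(\nu)\le H(p^0)+H(p^1)+\Gamma\ .
\]
This is \eqref{moment}. For the pointwise bound, keep one term of the sum and use $H(p^0)+H(p^1)\le2\log N$.
\end{proof}

\subsection{Consequences for the algorithm}
By \eqref{growth}, a small objective gap certifies every frame of the computed path in total variation, with a constant that does not involve the grid. The two theorems also control the Newton system at the solution after a diagonal scaling, even when the density is exponentially small.

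\begin{corollary}
At the minimizer $(m,p)$, let
\[
|(\mu,\sigma)|^2=\tau\sum_{l=0}^L\sum_E\frac{\mu_l^2}{g_l(p)}+\tau\sum_{l=1}^L\sum_V\frac{\sigma_l^2}{p_l}\ .
\]
There is a universal polynomial $P$ in $A,N,L,h^{\pm1},\beta^{\pm1}$ such that, for all tangent vectors, $P^{-1}|(\mu,\sigma)|^2\le Q(\mu,\sigma)\le P|(\mu,\sigma)|^2$.
\end{corollary}

\begin{proof}
Lemma \ref{L:Breg} and \eqref{unif} give $\|v\|_\infty^2\le8A^2N^3h^2/\tau^2$. Let $Z$ be the second sum in the definition of the norm. Lemma \ref{L:Phi} with $\Phi(x)=x^2$ and $W=\|v\|_\infty$ gives
\[
Z\le\frac{\beta+h\|v\|_\infty}{2\beta^2}\,Q\ .
\]
By convexity of $x^2/y$, we have $\tau\sum_l\sum_E(\mu_l-z_l)^2/g_l(p)\le N\|v\|_\infty^2Z$. Together with \eqref{Hess}, this gives the lower bound. For the upper bound use in addition $\alpha_{ij}\le(1+R)(1+\log R)\min\{p_i,p_j\}$, which follows from Theorem \ref{T2}(i).
\end{proof}

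\section{Examples}
Both examples live on path graphs, where the densities determine the fluxes.

\subsection*{Example 1: the modulus is optimal}
We claim the following. For all $\beta,M>0$ and $L\ge2$, there are a path graph, a mesh size, data, a point of $\Theta_o$ with $K_0\le M$, and a tangent vector with $\sigma\ne0$, such that
\begin{equation}\label{sharp}
Q(\mu,\sigma)\le\frac{154\,\beta^2}{\beta+4M}\max_l\|\sigma_l\|_1^2\ .
\end{equation}
We give two constructions. In both, $p_l=\un$ and $\sigma_l=0$ for $l<L$. Put $\eta=h^2/\tau$.

On two nodes take $p_L=p^1=\un$, $\sigma_L=(\frac12,-\frac12)$ and $\eta=\beta$. Then $K_0=0$, $\|\sigma_L\|_1=1$ and $Q=2\eta+4\beta^2/\eta=6\beta$.

On the nodes $-k,\dots,k$, with $k$ even, let $\epsilon=(2^{k+2}-3)^{-1}$, $\eta=M\epsilon$, $p^1=\delta_0$, and
\[
p_{i,L}=\epsilon2^{|i|}\ ,\qquad\sigma_{i,L}=\epsilon\operatorname{sgn}(i)\big(2^{|i|}-(-1)^i\big)\ .
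\]
Then $\|\sigma_L\|_1=1-\epsilon$ and $\sum_E1/\bar p_L\le8/(3\epsilon)$. The step $L-1$ contributes $O(\eta k^2)$ to both $K_0$ and $Q$. In the step $L$, a mass of at most $\frac12$ crosses each edge, which contributes at most $\frac23M$ to $K_0$.

On the edge $(i-1,i)$ with $i\ge1$ we have $\bar\sigma_L=\bar p_L$. Therefore
\[
\frac\tau h|z_L|=\Big|\sum_{j\ge i}(p_{j,L}-\sigma_{j,L})\Big|\le\epsilon\ ,\qquad|r_{i,L}-r_{i-1,L}|=\frac3{2^i}\ ,\qquad\alpha_L\le\epsilon2^{i+1}\ .
\]
The left half is symmetric. Hence $\sum_E\alpha_L(\nabla r_L)^2\le36\epsilon/h^2$, and \eqref{Hess} gives $Q\le36\beta^2/M+O(M\epsilon k^2)$. For large $k$ we obtain $K_0\le M$ and $Q\le37\beta^2M^{-1}\|\sigma_L\|_1^2$.

Since $\min\{6\beta,37\beta^2/M\}\le154\beta^2/(\beta+4M)$, one of the two constructions gives \eqref{sharp}.

\begin{remark}\label{rem:gap}
Place the same $p_L$ and $\sigma_L$ on the unit interval, so that $h=1/(2k)$. The second derivative of $\I$ in the direction $\sigma_L$ is then at most $144k^2\epsilon$, which is exponentially small in $1/h$. So the Fisher information alone has no mesh independent modulus of convexity.
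\end{remark}

\subsection*{Example 2: the exponent $\Lambda$ is attained}
Take the lattice with $d=1$, $\tau=h$, $\vartheta=A=1$ and $p^0=p^1=\delta_0$. We claim that for large $n$ and all $\beta\le h^3$, the minimizer $(m,p)$ satisfies
\begin{equation}\label{small}
p_{n,l}\le e^{-\Lambda/4}\qquad(1\le l\le L)\ .
\end{equation}
At the middle level, Theorem \ref{T2}(ii) gives the matching bound $p_{n,l}\ge e^{-C\Lambda}$.

Let $U_{k,l}=\sum_{j>k}p_{j,l}$ and $U_k=\max_lU_{k,l}$, so that $U_{-1}=1$. Let $S=\log R$. Fix $0\le k<n$, and consider the tangent vector that collapses the tail onto the node $k$:
\[
\sigma_l=U_{k,l}\,\delta_k-p_l\mathbf 1_{\{j>k\}}\ ,\qquad\mu_{j,j+1}=-m_{j,j+1}\mathbf 1_{\{j\ge k\}}\ .
\]
The derivative of $F$ in this direction is zero. We bound its two parts.

Every kinetic term has a nonpositive derivative. On the edge $(k,k+1)$ the derivative is at most $-2m_l^2/g_l$, since $g_l(\sigma)\ge0$ there. On this edge $g_l\le U_{k-1}/2$ and $\tau\sum_l|m_l|\ge2hU_k$. So the kinetic part is at most $-16h^2U_k^2/U_{k-1}$.

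The Fisher terms on edges beyond $k+1$ decrease, by homogeneity. On the edges at $k$, \eqref{iota} and Theorem \ref{T2}(i) give $\partial_y\iota\le S^2/2+2S$ and $-y\,\partial_y\iota\le(x+y)S$. So the Fisher part is at most $\beta^2h^{-2}(S^2+5S)U_{k-1}$.

It follows that $U_k\le\beta n^2(S+3)U_{k-1}$. For $\beta\le n^{-3}$ we have $\beta n^2\le\beta^{1/3}$ and $R\le18\beta^{-3}$. Thus $U_k\le\beta^{1/4}U_{k-1}$ when $n$ is large, and $p_{n,l}\le U_{n-1}\le\beta^{n/4}$. Since $\Lambda\le n\log(1/\beta)$, this proves \eqref{small}.

\section{Discussion}
We have shown that both effects of the Fisher information found in \cite{LYO}, convexity and positivity, persist under mesh refinement. In each case the estimate uses the kinetic term and the Fisher term together, through the continuity equation.

Several questions are not settled here.
(1) Example 1 shows optimality over the feasible set. Is the modulus at a lattice minimizer always at least of order $\beta^2/(\beta+h)$? By Theorem \ref{T1}, a uniform bound on the optimal velocity would suffice.
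(2) We proved that the order of $\Lambda$ is attained only for $\beta\le h^3$. Is it attained in the whole range, and can \eqref{moment} be improved to a mesh independent pointwise bound on $Np^*_l$?
(3) We do not bound the number of Newton steps from an arbitrary starting point. It would be interesting to know whether the Harnack inequality holds along the iterates.

\end{document}
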